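# Adaptive Submodular Maximization with Overlapping Groups, Down to the Discrepancy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive submodular maximization under an arbitrary prior when the selected set must obey an arbitrary system of linear constraints. The motivating case is group equality for groups that overlap. We give a polynomial-time policy with approximation ratio $1-1/e-\epsilon$ for monotone utilities, and $1/4-\epsilon$ for non-monotone utilities when the empty set is feasible. For fixed $\epsilon$, its additive constraint violation is $O(D\log^3 n)$, where $n$ is the number of items and $D$ is the discrepancy achievable on every column subset of the constraint matrix. The policy is exactly feasible when the constraints leave slack of this order. In particular, if each item lies in at most $t$ groups, these ratios are attainable under group equality with any tolerance $\alpha\ge C_\epsilon\sqrt t\log^3 n$. For $\alpha\le\sqrt t/12$, we show that even a linear utility cannot be approximated within a factor $n^{1-\delta}$ unless NP = RP.

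## 1. Introduction

Many selection problems are solved one item at a time, with feedback after each choice. A marketer sees the cascade of one seed before picking the next, and a physician sees one test result before ordering another. Adaptive submodularity (Golovin and Krause 2011a) describes diminishing returns in such problems, and it allows the outcomes of different items to be correlated.

Tang and Yuan (2022) added a fairness requirement to this model. Given groups $V_1,\dots,V_m$ of items, a set $S$ satisfies *group equality* with tolerance $\alpha$ if $|S\cap V_i|-|S\cap V_j|\le\alpha$ for all $i,j$. For disjoint groups they obtained the ratio $1/24$, and $1/2$ for monotone utilities. Their policies select greedily and then add items to each group that is short.

A person, however, has a gender, an age and a region at the same time. We therefore let the groups overlap, with each item in at most $t$ groups, and ask how much balance an adaptive policy can guarantee while remaining near-optimal. The answer is $\sqrt t$, up to polylogarithmic factors. It follows from a theorem about arbitrary linear constraints.

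**Additional notes on overlapping groups.** Three difficulties arise. First, an item added to repair one group disturbs other groups. Second, a policy cannot discard an item it has selected, and random selection leaves errors of order $\sqrt k$ in a group that receives $k$ items. Third, we cannot solve a relaxation once and round it, because under correlated priors every fixed set may be far worse than the best policy (Esfandiari et al. 2021). We show that the large errors left by adaptive random selection can almost always be cancelled, in all groups at once, by adding items at the end.

### 1.1 Our Contributions

Table 1 lists the results.

- We give a policy for any number of packing, covering and equality constraints. Its ratio is $1-1/e-\epsilon$ for monotone utilities and $(1-\tau)/4-\epsilon$ in general, where $\tau$ is the smallest $\ell_\infty$ norm of a fractional feasible point. Its additive violation is the discrepancy bound $D$ times a polylogarithmic factor, however large the solution is. It is exactly feasible when the constraints have enough slack.
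- We locate the tolerance at which group equality becomes tractable. Above $\sqrt t\,\mathrm{polylog}(n)$ we obtain $1-1/e-\epsilon$ and $1/4-\epsilon$ with exact feasibility. Below $\sqrt t/12$, no $n^{-1+\delta}$-approximation exists unless NP = RP.
- We extend the guarantees to a global cardinality constraint and to quotas on overlapping groups.

| Constraints | Violation | Non-monotone | Monotone | Section |
|---|---|---|---|---|
| Equality, disjoint groups (Tang and Yuan) | none | $1/24$ | $1/2$ | |
| Arbitrary linear | $O(D\log^3 n)$ | $\frac{1-\tau}4-\epsilon$ | $1-\frac1e-\epsilon$ | 3 |
| Equality, $\alpha\ge C_\epsilon\sqrt t\log^3 n$ | none | $\frac14-\epsilon$ | $1-\frac1e-\epsilon$ | 4.1, 5 |
| Equality, $\alpha\le\sqrt t/12$ | none | $n^{-1+\delta}$ is hard | $n^{-1+\delta}$ is hard | 4.2 |
| Quotas | $O(\sqrt t\log^3 n)$ | $\frac{1-\tau}4-\epsilon$ | $1-\frac1e-\epsilon$ | 6 |

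*Table 1. Results for fixed $\epsilon$.*

The ratio $1-1/e$ is optimal, since a cardinality constraint is a special case (Feige 1998). The ratio $(1-\tau)/4$ equals the optimal ratio for the non-adaptive continuous problem over a general convex set (Du 2022, Mualem and Feldman 2023). We do not know whether the logarithmic factors are necessary. For disjoint groups with small $\alpha$, our exact guarantees do not replace those of Tang and Yuan.

### 1.2 Additional Related Works

For adaptive submodular utilities, $p$-system constraints admit the ratio $1/(p+1)$ in the monotone case (Golovin and Krause 2011b) and $\Omega(1/p)$ in general (Han et al. 2021, Tang 2022). These constraints are down-closed, so they cannot express group equality. For independent states and a matroid constraint, Asadpour and Nazerzadeh (2016) obtain $1-1/e$ with a non-adaptive solution. To our knowledge, no guarantee was known for adaptive selection under two-sided constraints on overlapping groups.

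In the non-adaptive setting, Celis et al. (2018) treat overlapping quotas with the swap rounding of Chekuri et al. (2010). Their violation is multiplicative, so its additive size grows with the quotas. El Halabi et al. (2024) and Chekuri et al. (2026) combine disjoint quotas with a matroid.

Our proof borrows several ideas:

- The plan of selecting first and completing afterwards is Tang and Yuan's.
- The selection rule and Lemma 4 follow random greedy (Buchbinder et al. 2014, Gotovos et al. 2015, Tang 2021) and the LP re-solving of Kesselheim et al. (2014).
- Lemma 5 uses the disambiguation argument of Alon et al. (2021).
- Ben-Eliezer and Yogev (2020) analyze adaptive sampling by a union bound over test sets.
- Charikar et al. (2011) use Hadamard matrices to prove hardness of discrepancy.

The new step is to show that small hereditary discrepancy guarantees a completion for an adaptively sampled set (Lemmas 6 and 7).

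## 2. Preliminaries and Problem Statement

Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, coordinatewise for vectors. For $u\in\mathbb R^V$, let $u(S)=\sum_{v\in S}u_v$. Let $Q=[-1,1]^m$. All omitted proofs are in the supplement.

### 2.1 Adaptive setting

There is a set $V$ of $n$ items, each with a state from a finite set. The vector $\Phi$ of states is drawn from an arbitrary prior. A policy selects items irrevocably and sees the state of each selected item. If it ends with the set $S$, its value is $f_{avg}=\mathbb E f(S,\Phi)$, where $f\ge0$.

A *partial realization* $\psi$ records the states of a set $\mathrm{dom}(\psi)$. We consider only those of positive probability. Define
$$g_\psi(Y)=\mathbb E[f(\mathrm{dom}(\psi)\cup Y,\Phi)\mid \Phi\text{ agrees with }\psi],\qquad \Delta(v\mid\psi)=g_\psi(\{v\})-g_\psi(\emptyset).$$
Thus $\Delta(v\mid\psi)=0$ for $v\in\mathrm{dom}(\psi)$.

We assume that $f$ is *adaptive submodular*: $\Delta(v\mid\psi)\ge\Delta(v\mid\psi')$ whenever $\psi\subseteq\psi'$ and $v\notin\mathrm{dom}(\psi')$. It is *adaptive monotone* if all marginals are nonnegative. Our policy needs only an oracle for $\Delta(\cdot\mid\psi)$ at its current observation $\psi$.

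**Lemma 1.** *For every $\psi$:*

*(a) $\sum_v\Delta(v\mid\psi)^-\le g_\psi(\emptyset)$.*

*(b) If a random set $Y\subseteq V\setminus\mathrm{dom}(\psi)$ contains each item with probability at most $\rho$, then $\mathbb E g_\psi(Y)\ge(1-\rho)g_\psi(\emptyset)$.*

### 2.2 Constraints and discrepancy

Let $A\in\mathbb Q^{m\times V}$, and let $\mathcal K\subseteq\mathbb R^m$ be an explicitly given rational polyhedron. Our general problem is the following.

> **P.1** Maximize $f_{avg}(\pi)$ subject to: the set $S$ selected by $\pi$ always satisfies $A\mathbf 1_S\in\mathcal K$.

We assume that P.1 is feasible and write $\mathrm{OPT}$ for its optimum. Let $P=\{x\in[0,1]^V:Ax\in\mathcal K\}$. The *violation* of $S$ is the $\ell_\infty$ distance from $A\mathbf 1_S$ to $\mathcal K$. A point $x\in P$ has *slack* $\sigma$ if $Ax+\sigma Q\subseteq\mathcal K$.

Group equality is the case where $A$ is the incidence matrix of the groups.

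> **P.0** Solve P.1 with $\mathcal K=\{w: w_i-w_j\le\alpha\ \text{for all } i,j\}$.

In P.0 the origin has slack $\alpha/2$.

**Definition 1.** For $D>0$, a *$D$-coloring algorithm* for $A$ takes any $U\subseteq V$ and returns, in polynomial time, a vector $\chi\in\{-1,0,1\}^V$ with support $U$ and $\|A\chi\|_\infty\le D$.

Ignoring running time, the least possible $D$ is the *hereditary discrepancy* of $A$. Coloring a single item shows that every entry of $A$ has absolute value at most $D$.

Guo et al. (2026, Theorem 1.1 and Corollary 1.2) give deterministic algorithms with $D=O(1)$ when all columns have Euclidean norm at most 1, and with $D=O(\sqrt t)$ for 0/1 matrices with at most $t$ ones per column. As in their paper, running time counts arithmetic operations.

We also use the rounding of Lovász et al. (1986), in a form that preserves marginals.

**Lemma 2.** *Given a $D$-coloring algorithm and $z\in[0,1]^V$, one can sample in polynomial time a set $S$ such that $\Pr[v\in S]=z_v$ for all $v$, and $\|A(\mathbf 1_S-z)\|_\infty\le2D$ always.*

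### 2.3 Two Examples

*Example 1: Seed selection.* In the independent cascade model with full feedback, the spread minus the number of seeds is nonnegative and adaptive submodular (Tang and Yuan 2022). Suppose each user has $t$ categorical attributes, and the seeds must be balanced across the categories of each attribute. This is an instance of P.1 with $D=O(\sqrt t)$.

*Example 2: Test selection with numerical attributes.* Suppose items are points in $\mathbb R^d$ for fixed $d$, and every axis-parallel box must receive its proportional share of the selection, up to $\pm\alpha$. Here $t$ is polynomial in $n$. However, after replacing coordinates by ranks, each item lies in $O(\log^d n)$ dyadic boxes, and each box is a disjoint union of $O(\log^d n)$ dyadic boxes. Hence $D=O(\log^{3d/2}n)$, and a polylogarithmic $\alpha$ suffices for our results.

## 3. Adaptive Submodular Maximization with Linear Constraints

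Fix $\epsilon\in(0,1/2)$, a $D$-coloring algorithm, and a point $x^0\in P$. Let $\tau=\|x^0\|_\infty$ and $\eta=1/\lceil10/\epsilon\rceil$. Add fewer than $2/\eta$ dummy items, with zero columns and no effect on $f$, so that $n$ is a multiple of $2/\eta$. Set
$$q=1-\frac1n,\qquad \gamma=1-4\eta,\qquad \ell=\lceil\log_2(n+1)\rceil,\qquad \beta=\frac{5D\ell^3}{\eta^2}.$$
The policy has a parameter $T\in\{1/2,\,1-\eta\}$ and makes $N=Tn$ selection steps.

### 3.1 Design of $\pi^c$

**Definition 2.** A *completion* of $X\subseteq V$ is a vector $z\in[0,1]^V$ with $z_v=1$ for all $v\in X$ and
$$Az\in T\mathcal K+(1-T)Ax^0+3\beta Q .$$
A set is *completable* if it has a completion.

Completability can be tested by a linear program. Subsets of completable sets are completable, and $x^0$ is a completion of the empty set. The policy $\pi^c$ has three phases.

1. **Select.** Start with $X_0=\emptyset$ and $\psi_0=\emptyset$. For $k=1,\dots,N$, compute
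$$y^k\in\arg\max_{y\in P}\sum_v y_v\,\Delta(v\mid\psi_{k-1}).$$
Let $s^k_v=\gamma y^k_v/n$ for $v\notin X_{k-1}$, and $s^k_v=0$ otherwise. Draw at most one item, taking $v$ with probability $s^k_v$. If adding the drawn item would make the set not completable, end the phase without it. Otherwise select it and observe its state. Denote the resulting set and observation by $X_k$ and $\psi_k$.
2. **Complete.** For the selected set $X$, find a completion $z$ that minimizes $\max_{v\notin X}z_v$.
3. **Round.** Apply Lemma 2 to $z$, obtaining $S\supseteq X$. Select the items of $S\setminus X$.

### 3.2 Performance Analysis

The constraint guarantee holds for every realization and every outcome of the policy's coins.

**Lemma 3.** *The violation of $S$ is at most $4\beta$. If $x^0$ has slack $4\beta/(1-T)$, then $A\mathbf 1_S\in\mathcal K$.*

To bound the utility, we study the *free run*: Phase 1 executed for all $N$ steps without the completability test. From now on, $X_k,\psi_k,y^k,s^k$ refer to the free run. Define
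$$W_k=g_{\psi_k}(\emptyset),\qquad F_k=\mathbb E W_k,\qquad M^k=s^1+\dots+s^k .$$
We first show that the free run has high value (Lemma 4). We then show that $\mathbf 1_{X_k}$ stays close to $M^k$ against a large class of test functions (Lemmas 5 and 6). By duality, this yields a completion with small coordinates (Lemma 7).

**Lemma 4.** *$F_N\ge\gamma Tq^N\,\mathrm{OPT}$. If $f$ is adaptive monotone, then $F_N\ge\gamma(1-e^{-T})\,\mathrm{OPT}$.*

The test functions are the positive parts of the vectors in
$$\mathcal U=\{A^{\mathsf T}\lambda:\|\lambda\|_1\le1\}.$$
Controlling the rows of $A$ would not be enough, since an obstruction to completion can be any combination of rows. The next lemma shows that these combinations have few essentially different level sets.

**Lemma 5.** *For $0<a<b$, there is a family $\mathcal B$ of at most $\exp(2D\ell^2/(b-a))$ subsets of $V$ with the following property. For each $u\in\mathcal U$, some $B\in\mathcal B$ satisfies*
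$$\{v:u_v\ge b\}\subseteq B\subseteq\{v:u_v>a\}.$$

The family is used only in the analysis. It gives a uniform deviation bound, although each $y^k$ depends on all earlier draws.

**Lemma 6.** *There is an event $G$, determined by the free run, such that $\mathbb E[W_N\mathbf 1_G]\ge(1-\eta)F_N$ and, on $G$,*
$$\big|u^+(X_k)-\langle u^+,M^k\rangle\big|\le4\eta\,\langle u^+,M^k\rangle+\beta\qquad\text{for all }u\in\mathcal U,\ 0\le k\le N. \tag{1}$$

The lemma bounds the utility lost outside $G$. A bound on the probability of failure would not suffice, because $W_N$ may be concentrated on rare events.

**Lemma 7.** *Define $\rho$ by*
$$1-\rho=q^{-N}\big((1-T)(1-\tau)-8\eta T\big)^+ .$$
*On $G$, the set $X_N$ has a completion $z$ with $z_v\le\rho$ for all $v\notin X_N$.*

These lemmas give the main theorem. Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Let $f$ be nonnegative and adaptive submodular under an arbitrary prior. With $T=1/2$, the policy $\pi^c$ runs in polynomial time and has the following properties.*

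*(i) Its violation is always at most $CD\epsilon^{-2}\log^3(n/\epsilon)$.*

*(ii) It is feasible for P.1 if $x^0$ has slack $CD\epsilon^{-3}\log^3(n/\epsilon)$.*

*(iii) $f_{avg}(\pi^c)\ge\left(\frac{1-\tau}{4}-\epsilon\right)\mathrm{OPT}$.*

When only (i) and (iii) are needed, we choose $x^0$ by linear programming to minimize $\tau$.

### 3.3 Enhanced results for the monotone case

For monotone utilities the added items do no harm, so the selection phase can run longer.

**Theorem 2.** *If $f$ is also adaptive monotone, then $\pi^c$ with $T=1-\eta$ runs in polynomial time, satisfies (i) and (ii), and has $f_{avg}(\pi^c)\ge(1-1/e-\epsilon)\,\mathrm{OPT}$.*

## 4. Group Equality with Overlapping Groups

### 4.1 The case of large tolerance

In P.0, take $x^0=0$, which has $\tau=0$ and slack $\alpha/2$. Theorems 1 and 2 with $D=O(\sqrt t)$ give the following.

**Corollary 1.** *Suppose each item lies in at most $t$ groups and $\alpha\ge C\sqrt t\,\epsilon^{-3}\log^3(n/\epsilon)$. Then P.0 has a polynomial-time policy that always satisfies group equality and has ratio $1/4-\epsilon$. For adaptive monotone utilities the ratio is $1-1/e-\epsilon$.*

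### 4.2 The case of small tolerance

The term $\sqrt t$ is necessary, even without uncertainty.

**Theorem 3.** *Fix $\delta\in(0,1)$, $t\ge4$ and $0\le\alpha\le\sqrt t/12$. Consider instances of P.0 with a single state, a linear utility with 0/1 weights, and each item in at most $t$ groups. Unless NP = RP, no randomized polynomial-time algorithm always meets tolerance $\alpha$ and has expected value at least $n^{-1+\delta}$ times the optimum for tolerance $0$.*

The reduction is polynomial in $t$, so $t$ may also grow as a small power of $n$. In that range, the thresholds of Corollary 1 and Theorem 3 differ by a factor $t^{o(1)}$.

## 5. Extension: Incorporating a Global Cardinality Constraint

**Corollary 2.** *Corollary 1 remains true when P.0 has the additional constraint $|S|\le c$, for any integer $c\ge0$.*

If $c\ge\alpha/2$, append an all-ones row to $A$. Each column then has at most $t+1$ ones, and the origin still has slack $\alpha/2$. If $c<\alpha/2$, every set of size at most $c$ satisfies group equality. Adaptive greedy then gives $1-1/e$ in the monotone case (Golovin and Krause 2011a), and adaptive random greedy gives $1/e$ in general (Tang 2021).

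## 6. Discussion on Equity-fairness Constraints

Equity-fairness asks for $\underline b_i\le|S\cap V_i|\le\overline b_i$ for all $i$, together with $|S|\le c$. For disjoint groups, $\tau=\max_i\underline b_i/|V_i|$, and Tang and Yuan meet the quotas exactly with ratio $(1-\tau)/6$. For overlapping groups, deciding feasibility is NP-hard (Celis et al. 2018), so some violation or some slack is unavoidable. Taking $\mathcal K$ to be a product of intervals in Theorems 1 and 2 gives the following.

**Corollary 3.** *For feasible quotas with each item in at most $t$ groups, a polynomial-time policy meets every quota and the size bound within an additive $O(\sqrt t\,\epsilon^{-2}\log^3(n/\epsilon))$. Its ratio is $(1-\tau)/4-\epsilon$, and $1-1/e-\epsilon$ for adaptive monotone utilities. If a point $x^0$ with slack $C\sqrt t\,\epsilon^{-3}\log^3(n/\epsilon)$ is given, all constraints are met exactly, with $\tau=\|x^0\|_\infty$.*

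---

# Online Supplement

## A. Missing Proofs

Let $\mathcal F_k$ be the history of draws and observations through step $k$ of the free run, and let $\Lambda_k$ be the optimal value of the linear program in step $k$.

The coins are independent of $\Phi$. Conditioning on a history therefore affects $\Phi$ only through the observed states, even when the history includes the run of a second policy. In particular,
$$F_k-F_{k-1}=\frac\gamma n\,\mathbb E\Lambda_k. \tag{2}$$

### A.1 Proof of Lemma 1

The function $g_\psi$ is nonnegative and submodular (Tang and Yuan 2022, Lemma 2). If $Y$ is the set of items with negative marginal, then
$$0\le g_\psi(Y)\le g_\psi(\emptyset)+\sum_{v\in Y}\Delta(v\mid\psi).$$
This proves (a). Part (b) holds for every nonnegative submodular function by Lemma 2.2 of Buchbinder et al. (2014). □

### A.2 Proof of Lemma 2

Let $r=\lceil\log_2n\rceil$. Round each coordinate of $z$ randomly to an adjacent multiple of $2^{-r}$, preserving its mean. This moves $Az$ by at most $n2^{-r}D\le D$.

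For $j=r,\dots,1$, let $\chi$ color the coordinates that are odd multiples of $2^{-j}$, and add $\pm2^{-j}\chi$ with a uniformly random sign. This step preserves means, stays in $[0,1]^V$, and makes every coordinate a multiple of $2^{-j+1}$. The total movement of $Az$ in these steps is at most $\sum_j2^{-j}D\le D$. □

### A.3 Proof of Lemma 3

The set selected in Phase 1 is always completable. By Lemma 2 and $2D\le\beta$,
$$A\mathbf 1_S\in T\mathcal K+(1-T)Ax^0+4\beta Q .$$
Since $\mathcal K$ is convex and contains $Ax^0$, the violation is at most $4\beta$. If $x^0$ has slack $4\beta/(1-T)$, the right side is contained in $T\mathcal K+(1-T)\mathcal K=\mathcal K$. □

### A.4 Proof of Lemma 4

Let $\pi^*$ be a deterministic optimal policy, and let $S^*$ be the set it selects under the same $\Phi$. Put $R_k=\mathbb E f(X_k\cup S^*,\Phi)$, so that $R_0=\mathrm{OPT}$.

Condition on $\mathcal F_{k-1}$ and add the items of $S^*$ in the order in which $\pi^*$ selects them. Suppose $\pi^*$ selects $v$ after observing $\psi'$. If $v\notin X_{k-1}$, the expected increment is $\Delta(v\mid\psi_{k-1}\cup\psi')\le\Delta(v\mid\psi_{k-1})$. If $v\in X_{k-1}$, both quantities are zero. The total expected increment is therefore at most
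$$\sum_v\Pr[v\in S^*\mid\mathcal F_{k-1}]\,\Delta(v\mid\psi_{k-1}).$$
These probabilities form a point of $P$, so the sum is at most $\Lambda_k$. Hence $R_{k-1}-F_{k-1}\le\mathbb E\Lambda_k$. By (2) and $F_{k-1}\ge0$,
$$F_k\ge qF_{k-1}+\frac\gamma nR_{k-1}. \tag{3}$$

Next condition on $\mathcal F_{k-1}$ and the entire run of $\pi^*$. Let $\psi''$ be the union of their observations. Since $s^k_v\le1/n$, Lemma 1(a) gives
$$\sum_vs^k_v\,\Delta(v\mid\psi'')\ge-\frac1n\,g_{\psi''}(\emptyset).$$
Taking expectations yields $R_k\ge qR_{k-1}$, and so $R_k\ge q^k\mathrm{OPT}$. Iterating (3) gives $F_N\ge\gamma Tq^{N-1}\mathrm{OPT}\ge\gamma Tq^N\mathrm{OPT}$.

In the monotone case the same increment is nonnegative, so $R_k\ge\mathrm{OPT}$. Then (3) gives $F_N\ge\gamma(1-q^N)\mathrm{OPT}\ge\gamma(1-e^{-T})\mathrm{OPT}$. □

### A.5 Proof of Lemma 5

Say that $u\in\mathcal U$ gives item $v$ the label 1 if $u_v\ge b$, the label 0 if $u_v\le a$, and no label otherwise. A class $\mathcal H\subseteq\mathcal U$ *shatters* $U\subseteq V$ if each 0/1 labeling of $U$ is given by some member of $\mathcal H$. Let $\mathrm{sh}(\mathcal H)$ be the number of sets it shatters. This number is positive exactly when $\mathcal H$ is nonempty.

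*Shattered sets are small.* Suppose $U$ is shattered, and let $\chi$ color $U$. Choose $u$ giving label 1 where $\chi=1$ and label 0 where $\chi=-1$. Choose $u'$ giving the opposite labels. Then
$$(b-a)|U|\le\langle u-u',\chi\rangle\le2\|A\chi\|_\infty\le2D .$$
With $d=2D/(b-a)$, it follows that $\mathrm{sh}(\mathcal U)\le(n+1)^d\le2^{d\ell}$.

*A halving inequality.* Let $\mathcal H_{v,j}$ consist of the members of $\mathcal H$ that give $v$ the label $j$. A set shattered by $\mathcal H_{v,0}$ or $\mathcal H_{v,1}$ omits $v$ and is shattered by $\mathcal H$. If $U$ is shattered by both, then $\mathcal H$ also shatters $U\cup\{v\}$. Hence
$$\mathrm{sh}(\mathcal H)\ge\mathrm{sh}(\mathcal H_{v,0})+\mathrm{sh}(\mathcal H_{v,1}).$$

*Encoding.* Given $u$, start with $\mathcal H=\mathcal U$ and scan the items in a fixed order. At item $v$, guess the label $j$ with the larger $\mathrm{sh}(\mathcal H_{v,j})$, breaking ties toward 0. If $u$ gives $v$ the label $1-j$, correct the guess and replace $\mathcal H$ by $\mathcal H_{v,1-j}$. Let $B$ be the set of items whose final label is 1. It satisfies the required inclusions.

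Each correction reduces $\mathrm{sh}(\mathcal H)$ by a factor of at least two, and $u$ always remains in $\mathcal H$. So there are at most $d\ell$ corrections. The set of corrected items determines the whole scan, and hence $B$. The number of possible sets $B$ is at most $(n+1)^{d\ell}\le\exp(d\ell^2)$. □

### A.6 Proof of Lemma 6

*Step 1: the event $G$.* Let $J=\ell/\eta$, and let $\theta_j=D(1+\eta)^{-j}$ for $0\le j\le J$. Since $(1+\eta)^{1/\eta}\ge2$, we have $\theta_J\le D/n$. For $1\le j\le J$, put
$$\omega_j=\theta_{j-1}-\theta_j=\eta\theta_j,\qquad L_j=4D\ell^2/\omega_j .$$
Let $\mathcal B_j$ be the family of Lemma 5 for $a=\theta_j$ and $b=\theta_{j-1}$. Then
$$|\mathcal B_j|\exp(-L_j)\le\exp(-2D\ell^2/\omega_j)\le\exp(-2\ell^2/\eta). \tag{4}$$

For $B\subseteq V$ and $\kappa\in\{\eta,-\eta\}$, define
$$Z_k^{B,\kappa}=\exp\big(\kappa|X_k\cap B|-(e^\kappa-1)M^k(B)\big).$$
The ratio $Z_k/Z_{k-1}$ is determined by $\mathcal F_{k-1}$ and the $k$th draw, and it is at most $e^\eta\le2$. Its conditional mean is $(1+w)e^{-w}\le1$, where $w=(e^\kappa-1)s^k(B)$.

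Let $G$ be the event that $Z_k^{B,\kappa}\le\exp(L_j)$ for all $j$, all $B\in\mathcal B_j$, both values of $\kappa$, and all $k\le N$. Since $e^\kappa-1-\kappa\le\eta^2$, on $G$ we have
$$\big||X_k\cap B|-M^k(B)\big|\le\eta M^k(B)+L_j/\eta\qquad(B\in\mathcal B_j). \tag{5}$$

*Step 2: proof of (1).* Fix $u\in\mathcal U$, and note that $\|u\|_\infty\le D$. Choose the sets $B_j\in\mathcal B_j$ given by Lemma 5, and put $\tilde u=\sum_j\omega_j\mathbf 1_{B_j}$.

If $u_v\le\theta_J$, then $\tilde u_v=0$. If $\theta_i<u_v\le\theta_{i-1}$, then $v\in B_j$ for all $j>i$ and $v\notin B_j$ for all $j<i$. In that case $\theta_i\le\tilde u_v+\theta_J\le\theta_{i-1}$. So for every $v$,
$$|\tilde u_v-u_v^+|\le\eta u_v^++D/n .$$

Write $\nu=u^+(X_k)$ and $\mu=\langle u^+,M^k\rangle$, and define $\tilde\nu,\tilde\mu$ in the same way from $\tilde u$. Both $|X_k|$ and $\|M^k\|_1$ are at most $n$. Therefore
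$$|\tilde\nu-\nu|\le\eta\nu+D,\qquad|\tilde\mu-\mu|\le\eta\mu+D .$$
Summing (5) with weights $\omega_j$ gives $|\tilde\nu-\tilde\mu|\le\eta\tilde\mu+\beta_0$, where $\beta_0=4D\ell^3/\eta^2$. Combining the three inequalities,
$$(1-\eta)\nu\le(1+\eta)^2\mu+\beta_0+3D,\qquad(1+\eta)\nu\ge(1-\eta)^2\mu-\beta_0-2D .$$
As $\eta\le1/10$, these imply $|\nu-\mu|\le4\eta\mu+\beta$.

*Step 3: the utility outside $G$.* Let $\Gamma=\max_{y\in P}\sum_vy_v\Delta(v\mid\emptyset)^+$. Fix $B$, $\kappa$ and $k$, and consider the process $Z_i=Z^{B,\kappa}_{\min\{i,k\}}$.

Given $\mathcal F_{i-1}$ and the $i$th draw, the mean of $W_i$ is $W_{i-1}$ plus the marginal of the drawn item. The marginal of a drawn item $v$ is at most $\Delta(v\mid\emptyset)^+$, and $v$ is drawn with probability at most $y^i_v/n$. The two bounds on $Z_i/Z_{i-1}$ therefore give
$$\mathbb E[Z_iW_i\mid\mathcal F_{i-1}]\le Z_{i-1}\big(W_{i-1}+2\Gamma/n\big).$$
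Since $\mathbb EZ_{i-1}\le1$, we obtain
$$\mathbb E[Z_k^{B,\kappa}W_N]\le W_0+2\Gamma. \tag{6}$$

We now compare the right side with $F_N$. Lemma 1(a) gives $\Lambda_i\ge-W_{i-1}$ and $\Lambda_1\ge\Gamma-W_0$. By (2), it follows that $F_i\ge qF_{i-1}$ and $F_1\ge\gamma\Gamma/n\ge\Gamma/(2n)$. Since $q^n\ge1/4$, we get $W_0\le4F_N$ and $\Gamma\le8nF_N$. Thus $W_0+2\Gamma\le18nF_N$.

The indicator of the complement of $G$ is at most $\sum_{j,B,\kappa,k}\exp(-L_j)Z_k^{B,\kappa}$, where $k$ ranges over $1,\dots,N$. By (4) and (6),
$$\mathbb E[W_N(1-\mathbf 1_G)]\le2NJ\exp(-2\ell^2/\eta)\cdot18nF_N\le\frac{36n^2\ell}{\eta}\exp(-2\ell^2/\eta)\,F_N\le\eta F_N .$$
The last step uses $n^2\ell\le\exp(3\ell)$, $36/\eta^2\le\exp(4/\eta)$ and $2\ell^2/\eta\ge3\ell+4/\eta$. These hold because $\ell\ge2$ and $\eta\le1/10$. □

### A.7 Proof of Lemma 7

Bernoulli's inequality gives $q^N\ge1-T$, so $\rho\in[0,1]$. Write $X=X_N$, and put
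$$\bar y=\frac1n\sum_{k=1}^Ny^k,\qquad x=\bar y+(1-T)x^0 .$$
Then $x\in[0,1]^V$ and $Ax\in T\mathcal K+(1-T)Ax^0$.

Let $\mathcal Z$ be the set of vectors that equal 1 on $X$ and lie in $[0,\rho]$ elsewhere. It suffices to find $z\in\mathcal Z$ with $\|A(x-z)\|_\infty\le3\beta$. By the minimax theorem,
$$\min_{z\in\mathcal Z}\|A(x-z)\|_\infty=\max_{u\in\mathcal U}\Big(\underbrace{u^-(X)-\langle u^-,x\rangle}_{E_1}+\underbrace{\langle u^+,x\rangle-u^+(X)-\rho\,u^+(V\setminus X)}_{E_2}\Big).$$
Fix $u\in\mathcal U$. We show that $E_1\le\beta$ and $E_2\le2\beta$.

*The term $E_1$.* Apply (1) to $-u\in\mathcal U$. Since $M^N\le\gamma x$ and $\gamma(1+4\eta)\le1$,
$$u^-(X)\le(1+4\eta)\langle u^-,M^N\rangle+\beta\le\langle u^-,x\rangle+\beta .$$

*The term $E_2$.* If $\rho=1$, then $E_2\le0$ because $x\le\mathbf 1$. Assume $\rho<1$, and set
$$U=u^+(V),\qquad h_k=u^+(X_k),\qquad H_k=\frac1n\sum_{j=0}^{k-1}h_j .$$
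The vector $s^j$ vanishes on $X_{j-1}$ and is at most $\gamma/n$ elsewhere. Hence $\langle u^+,M^k\rangle\le\gamma(\frac knU-H_k)$, and (1) gives
$$h_k+H_k\le\frac knU+\beta. \tag{7}$$
Consequently $H_{k+1}=H_k+h_k/n\le qH_k+\frac1n(\frac knU+\beta)$. Induction from $H_0=0$ yields
$$H_k\le\Big(\frac kn-1+q^k\Big)U+\beta. \tag{8}$$

Let $\mu=\langle u^+,M^N\rangle$, so that $\mu\le\gamma TU$. Splitting each $y^k$ into its parts outside and inside $X_{k-1}$ gives $\langle u^+,\bar y\rangle\le\mu/\gamma+H_N$. By (1), $\gamma\mu\le h_N+\beta$. Therefore
$$\frac\mu\gamma=\gamma\mu+(1-\gamma^2)\frac\mu\gamma\le h_N+\beta+8\eta TU .$$
Substituting these bounds and $x^0\le\tau\mathbf 1$ into $E_2$,
$$E_2\le H_N+\rho h_N+\beta+\big(8\eta T+(1-T)\tau-\rho\big)U .$$
Adding $\rho$ times (7) to $1-\rho$ times (8), with $k=N$, gives
$$H_N+\rho h_N\le\big(T-(1-\rho)(1-q^N)\big)U+\beta .$$
Hence
$$E_2\le2\beta+\big((1-\rho)q^N-(1-T)(1-\tau)+8\eta T\big)U .$$
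The coefficient of $U$ is zero by the definition of $\rho$. □

### A.8 Proof of Theorems 1 and 2

The policy solves $O(N)$ linear programs and calls Lemma 2 once, so it runs in polynomial time. Properties (i) and (ii) follow from Lemma 3, since $1-T\ge\eta$ and $\ell=O(\log(n/\epsilon))$.

Couple $\pi^c$ with the free run by using the same coins. On $G$, Lemma 7 shows that $X_N$, and hence every $X_k$, is completable. So Phase 1 coincides with the free run, and Phase 2 finds a completion that is at most $\rho$ outside $X_N$.

By Lemmas 2 and 1(b), the final value conditional on $\mathcal F_N$ is then at least $(1-\rho)W_N$. Outside $G$ it is nonnegative. For $T=1/2$, Lemmas 4 and 6 give
$$f_{avg}(\pi^c)\ge(1-\rho)(1-\eta)F_N\ge(1-5\eta)\Big(\frac{1-\tau}4-2\eta\Big)^+\mathrm{OPT}\ge\Big(\frac{1-\tau}4-\epsilon\Big)\mathrm{OPT}.$$

If $f$ is adaptive monotone, then $g_{\psi_N}$ is monotone, so the conditional final value on $G$ is at least $W_N$. For $T=1-\eta$,
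$$f_{avg}(\pi^c)\ge(1-\eta)\gamma\big(1-e^{-(1-\eta)}\big)\mathrm{OPT}\ge\Big(1-\frac1e-6\eta\Big)\mathrm{OPT}\ge\Big(1-\frac1e-\epsilon\Big)\mathrm{OPT}.\qquad\square$$

### A.9 Proof of Theorem 3

We reduce from one-in-three satisfiability without negations, which is NP-complete (Garey and Johnson 1979, problem LO4). Let the formula have size $s$ and variables $\xi_1,\dots,\xi_r$. Put $J=\lceil(4/\delta)\log_2(st)\rceil$.

*An integer system.* Take nonnegative integer unknowns $\xi_0,\dots,\xi_r\le1$ and $\zeta_j,\zeta_j'\le2^j$. Impose $\xi_a+\xi_b+\xi_c=\xi_0$ for each clause $\{a,b,c\}$, together with
$$\zeta_0=\xi_0,\qquad\zeta_j'=\zeta_j,\qquad\zeta_{j+1}=\zeta_j+\zeta_j'\qquad(0\le j<J).$$
If the formula is satisfiable, there is a solution with $\zeta_J=2^J$. Otherwise every solution has $\zeta_J=0$.

Replace each unknown by one copy per occurrence, and equate consecutive copies. Now each unknown occurs in at most three equations, and each equation has at most four terms, with coefficients $\pm1$.

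*The items.* Let $h$ be the largest power of two with $h\le t-2$. Then $h\ge t/4$, so $\alpha\le\sqrt h/6$. Let $\mathsf H$ be an $h\times h$ Hadamard matrix whose first row is all ones.

For each unknown $w$ with upper bound $b_w$, create $h$ bins of $b_w$ items each. Given a selected set $S$, let $c_{w,i}$ be the number of selected items in bin $i$, and let $\bar c_w$ be the average of these $h$ numbers. Consider the following linear forms:

- $\sum_i\mathsf H_{ji}c_{w,i}$, for each unknown $w$ and each $j=2,\dots,h$;
- $\sum_w\pm h\bar c_w$, for each equation $\sum_w\pm w=0$.

Each form equals $|S\cap L^+|-|S\cap L^-|$ for disjoint sets $L^+$ and $L^-$ of size at most $K=4h2^J$.

*The groups.* For each form, create a private pool $R$ of $K$ new items and the two groups $L^+\cup R$ and $L^-\cup R$. Each item lies in at most $h+2\le t$ groups. Let $f(S)$ count the selected items in the bins of $\zeta_J$.

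The number of items is $n=O(t^2(s+J)2^J)$. This is polynomial in $st$, and $n^{1-\delta}\le2^J$ for all sufficiently large $s$.

*Satisfiable formulas.* Take a solution with $\zeta_J=2^J$. From each bin of an unknown, select as many items as its value. All forms vanish. Then select from each pool so that both of its groups contain exactly $K$ selected items. The resulting set has tolerance 0 and value $h2^J$.

*Unsatisfiable formulas.* Suppose $S$ has tolerance $\alpha$. Then every form has absolute value at most $\alpha$. Orthogonality of the rows of $\mathsf H$ gives
$$h\sum_i(c_{w,i}-\bar c_w)^2=\sum_{j\ge2}\Big(\sum_i\mathsf H_{ji}c_{w,i}\Big)^2\le h\alpha^2 .$$
So some bin count, call it $\hat w$, is within $\alpha/\sqrt h\le1/6$ of $\bar c_w$. It is an integer in $[0,b_w]$. For each equation,
$$\Big|\sum_w\pm\hat w\Big|\le\frac46+\frac\alpha h<1 .$$
The integers $\hat w$ therefore solve the system, and so $\hat\zeta_J=0$. Hence $f(S)=h\bar c_{\zeta_J}\le h/6$.

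*Conclusion.* On a satisfiable formula, an algorithm as in the theorem has expected value at least $h$, and its value never exceeds $h2^J$. It thus returns a value above $h/6$ with probability at least $\frac562^{-J}$, which is inverse polynomial. On an unsatisfiable formula it never does. Polynomially many repetitions give an RP algorithm for an NP-complete problem. □
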